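# Covariance matrix estimation from independent elliptical observations in high and low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact dominance results for non-normal covariance matrices usually assume that the whole data matrix is elliptical, which rules out independent observations. We consider instead $m\ge2$ independent elliptical observations in dimension $p\ge2$, with sample covariance matrix $S$ invertible or singular. For a known mean and $m\ge\min(p,4)$, we prove that Stein's orthogonally invariant estimator, with its Gaussian constants unchanged, improves on the best multiple of $S$ under the Stein loss for every elliptical distribution with finite second moments and no atom at its center. Modified constants cover the remaining dimensions. The guaranteed gain is a fraction $1-O(r^{-1}\log r)$ of the Gaussian James–Stein gain, where $r=\min(p,m)$. An unknown mean is allowed for variance mixtures of normals and, with another estimator and $S$ invertible, for all the above distributions. Under the quadratic loss, with a known mean and finite fourth moments, the best multiple of $S$ is always inadmissible. An explicit correction depending only on the kurtosis $\kappa$ improves on it when $r>2\kappa+1$, and for all $r\ge2$ in the case of normal mixtures.

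*AMS 2010 subject classifications:* 62H12, 62F10, 62C15

*Keywords:* Elliptically symmetric distributions, High-dimensional statistics, Independent observations, Quadratic loss, Stein loss, Stein–Haff type inequalities

## 1. Introduction

Consider an $n\times p$ data matrix following the additive model
$$Y=M+\mathcal E, \tag{1}$$
where the columns of $M$ lie in a known subspace of dimension $q$ and the rows of $\mathcal E$ are elliptically symmetric with unknown positive definite covariance matrix $\Sigma$. A known mean corresponds to $q=0$. Let $S$ be the matrix of residual sums of squares and products, and set
$$m=n-q,\qquad r=p\wedge m,\qquad N=p\vee m .$$
Throughout, $r\ge2$ and the rows of $\mathcal E$ have no atom at the origin. Estimators of $\Sigma$ are evaluated through the quadratic loss and the Stein loss,
$$L_Q(\Sigma,\hat\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2,\qquad L_S(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log{\det}_+(\Sigma^{-1}\hat\Sigma)-r. \tag{2}$$
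In $L_S$, as in Tsukuma [18], the estimator has rank $r$ and $\det_+$ is the product of the nonzero eigenvalues.

For Gaussian noise, the usual estimators $aS$ are inadmissible under both losses. For invertible $S$ ($p\le m$), see James and Stein [9], Stein [16], Takemura [17], Dey and Srinivasan [4], Olkin and Selliah [13] and Haff [8]. For singular $S$ ($p>m$), see Konno [11] and Tsukuma [18]. Kubokawa and Srivastava [12] showed that improvements under $L_S$ persist when $\mathcal E$ has a density
$$|\Sigma|^{-n/2}f\{\operatorname{tr}(\mathcal E\Sigma^{-1}\mathcal E^\top)\}. \tag{3}$$
Haddouche, Fourdrinier and Mezoued [7] obtained improvements under $L_Q$, in high and low dimensions, for a subclass of these densities.

However, the rows in (3) are independent only when they are Gaussian. If (3) is a normal mixture, the data are simply a Gaussian sample multiplied by a single random number (see the critique of Breusch et al. [2]). These results therefore do not apply to a random sample from a Student-$t$ distribution, or from any other non-normal population. For such samples, the literature provides oracle, plug-in and asymptotic shrinkage rules; see Ollila and Raninen [15], Ollila et al. [14], Bun et al. [3] and Karamikabir and Arashi [10]. To our knowledge, it was not known whether the classical finite-sample improvements survive.

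Our objective is to answer this question. Under the Stein loss and for a known mean, Stein's improvement holds simultaneously for all elliptical populations as soon as $m\ge p\wedge4$, and we give extensions to unknown means. Under the quadratic loss, the Haff–Konno correction with a fixed constant fails for some populations, and we replace it, for a known mean, by a correction based on the kurtosis.

The difficulty is that each observation has its own radius. An integration by parts changes the distribution of one observation at a time, so that the terms of the Stein–Haff identity are integrated against different measures and can no longer be added. We replace this identity by inequalities that hold for all radial distributions.

Section 2 states the main results and these inequalities. Section 3 deals with orthogonally invariant versions of our triangular estimators. Section 4 gives examples, Section 5 evaluates the bounds numerically and Section 6 concludes. Most proofs are gathered in an Appendix.

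## 2. Improved estimators

### 2.1. The canonical form of the model (1)

Let $Q_2$ be an $n\times m$ semi-orthogonal matrix whose columns are orthogonal to the known subspace, so that $S=U^\top U$ with $U=Q_2^\top Y$. We use the following assumptions.

**(E)** $S$ is distributed as $\sum_{\alpha=1}^m x_\alpha x_\alpha^\top$ with $x_\alpha=\sqrt{p\tau_\alpha}\,\Sigma^{1/2}u_\alpha$. The $u_\alpha$ are independent and uniform on the unit sphere of $\mathbb R^p$. The vector $\tau\in(0,\infty)^m$ is independent of them, and its distribution is arbitrary subject to $\sum_\alpha E[\tau_\alpha]=m$.

**(M)** The same holds with $x_\alpha=\sqrt{v_\alpha}\,\Sigma^{1/2}z_\alpha$, where the $z_\alpha$ are independent $\mathcal N(0,I_p)$, the vector $v\in(0,\infty)^m$ is independent of them and $\sum_\alpha E[v_\alpha]=m$.

Clearly (M) implies (E), and $E[S]=m\Sigma$. These assumptions cover three situations (see Fang and Zhang [5] for the stochastic representations).

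(a) If $q=0$ and the rows are independent and elliptical, then (E) holds.

(b) Let $q$ be arbitrary, and let $\mathcal E\sim\mathcal N(0,\Omega\otimes\Sigma)$ given a random positive definite matrix $\Omega$ with $E[\operatorname{tr}(Q_2^\top\Omega Q_2)]=m$. Then (M) holds, the $v_\alpha$ being the eigenvalues of $Q_2^\top\Omega Q_2$. This includes regression with independent errors from any variance mixture of normals.

(c) If $q$ is arbitrary and $\mathcal E$ has density (3), then (E) holds.

### 2.2. The main results

Almost surely, $S$ has rank $r$ and simple positive eigenvalues (see Appendix A.2). Its eigenvalue and Cholesky decompositions are
$$S=HLH^\top=TT^\top,$$
where $L=\operatorname{diag}(l_1,\dots,l_r)$ with $l_1>\dots>l_r$, and $T=(T_1,\dots,T_r)$ is $p\times r$ lower trapezoidal with positive diagonal.

Under $L_S$, the optimal multiple of $S$ is $S/N$. We measure improvement by the gain
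$$\Delta_S(\hat\Sigma)=E\big[L_S(\Sigma,S/N)-L_S(\Sigma,\hat\Sigma)\big].$$
It is finite for the estimators below, and it is the difference of the risks whenever these are finite. For $0\le\theta\le1$, set
$$c_i(\theta)=N+\theta(r+1-2i),\qquad c_i=c_i(1)=m+p+1-2i,\qquad \Gamma=\sum_{i=1}^r\log\frac N{c_i}>0 .$$
The estimator of Stein [16] and Dey and Srinivasan [4], extended to singular $S$ in [18], is
$$\hat\Sigma_{ST}=H\operatorname{diag}(l_1/c_1,\dots,l_r/c_r)H^\top .$$
For Gaussian noise, $\Gamma$ is the gain of the James–Stein estimator $T\operatorname{diag}(1/c_i)T^\top$. The cost of non-normality will be controlled by
$$\epsilon=\frac12-\frac1{6m}\quad(p=2),\qquad \epsilon=\max_{1\le k<r}\frac{2(N-k)}{m(p+2)-4k}\quad(p\ge3). \tag{4}$$
Cross-multiplication shows that $\epsilon<1$, that $\epsilon\le2/r$, and that $\epsilon\le 2/(p+2)$ when $p\le m$.

**Theorem 2.1.** *Assume (E). The following statements hold for every $\Sigma$ and every distribution of $\tau$.*

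(i) *We have*
$$\Delta_S(\hat\Sigma_{ST})\ \ge\ \Gamma-\epsilon\sum_{i=1}^r\Big(\frac N{c_i}-1\Big)\ \ge\ \Big(1-\frac{8\log(2r)}r\Big)\Gamma . \tag{5}$$
*If $m\ge p\wedge4$, the middle term is positive, so that $\hat\Sigma_{ST}$ improves over $S/N$.*

(ii) *For all $p,m\ge2$, the estimator $H\operatorname{diag}\{l_i/c_i(1-\epsilon)\}H^\top$ has gain at least $(1-\epsilon)^2r(r^2-1)/(6N^2)>0$.*

(iii) *Under (M), $\Delta_S(\hat\Sigma_{ST})\ge\Gamma$ for all $p,m\ge2$.*

*The same bounds hold for the triangular estimators $TDT^\top$ with the same constants.*

When $p\le m$, the James–Stein estimator is minimax in the Gaussian model [9], so no estimator has a gain whose infimum over $\Sigma$ exceeds $\Gamma$. By (5), $\hat\Sigma_{ST}$ attains this largest possible uniform gain over the whole class (E), up to a factor tending to one as $p\to\infty$.

Part (iii) allows an unknown mean through case (b). For other populations with an unknown mean we have the following result.

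**Theorem 2.2.** *Let $y_1,\dots,y_n$ be a random sample from any elliptical distribution with unknown mean and covariance matrix $\Sigma$. Let $S=\sum_\alpha(y_\alpha-\bar y)(y_\alpha-\bar y)^\top$ and $m=n-1\ge p\ge2$. Then $T\operatorname{diag}\{1/c_i(1/3)\}T^\top$ improves over $S/m$ under $L_S$, with gain at least $p(p^2-1)/(54m^2)$.*

We turn to the quadratic loss. Let $x_1,\dots,x_m$ be a random sample from a centered elliptical distribution with finite kurtosis
$$\kappa=E[\tau_1^2]=p^{-2}E\big[(x_1^\top\Sigma^{-1}x_1)^2\big].$$
Since $E[\operatorname{tr}(\Sigma^{-1}S)]=mp$ and $E[\operatorname{tr}(\Sigma^{-1}S)^2]=mp(p\kappa+m-1)$, the optimal multiple of $S$ is $a_0S$ with
$$a_0=\frac1{p\kappa+m-1}.$$
Its risk is $p-a_0mp$. For $1\le k<r$, let $R_k=\sum_{i>k}T_iT_i^\top$. Set $\delta=0$ if the population is a variance mixture of normals, and $\delta=2\kappa$ otherwise.

**Theorem 2.3.** *Consider such a sample and the loss $L_Q$.*

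(i) *For each radial distribution and all $p,m\ge2$, the estimator $a_0S$ is inadmissible.*

(ii) *Let $k$ be an integer with $\delta<k<r$, and let $\eta_k=a_0(k-\delta)/\{1-a_0(k-\delta)\}$. Then*
$$\hat\Sigma_{k,\eta}=a_0(S+\eta R_k),\qquad 0<\eta<2\eta_k, \tag{6}$$
*has strictly smaller risk than $a_0S$ at every $\Sigma$. For $\eta=\eta_k$, the risk is reduced by at least*
$$a_0^3(k-\delta)^2\,m(p-k)\big(1-\sqrt{\kappa k/m}\big). \tag{7}$$

Suppose that $p,m\to\infty$ with $p/m\to c\in(0,\infty)$ and $\kappa$ bounded. For $k=\lfloor r/(4\kappa)\rfloor$, the bound (7) is of order $p$, so the percentage reduction in risk stays bounded away from zero. Note also that (6) has the form $a_0(S+SS^+G)$ studied in [7]. It is not orthogonally invariant and it applies to singular $S$. Estimators of this kind were left for future work in [7], for the model (3).

### 2.3. Stein–Haff type inequalities

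The three theorems rest on the three lemmas below, proved in Appendix A.3. In each of them, $1\le k<r$.

**Lemma 2.1.** *Let $F=(F_1,\dots,F_r)$ be either $HL^{1/2}$ or $T$. Under (E),*
$$E\Big[\sum_{i\le k}F_i^\top\Sigma^{-1}F_i\Big]\ \ge\ kN+\theta\,k(r-k) \tag{8}$$
*with $\theta=1-\epsilon$. Under (M), this holds with $\theta=1$.*

The proof starts from the divergence theorem, which moves one observation from its ellipsoid to the interior, as in Brandwein and Strawderman [1] (see also [6]). The new step is to move it back. This produces terms that are singular when two eigenvalues collide. After a suitable nonlinear transformation, they are dominated by the eigenvalue repulsion terms of the divergence.

**Lemma 2.2.** *In the setting of Theorem 2.2, Inequality (8) holds for $F=T$ with $\theta=1/3$.*

**Lemma 2.3.** *In the setting of Theorem 2.3,*
$$E[\operatorname{tr}(\Sigma^{-1}S\Sigma^{-1}R_k)]\le(a_0^{-1}-k+\delta)\,E[\operatorname{tr}(\Sigma^{-1}R_k)], \tag{9}$$
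$$E[\operatorname{tr}(\Sigma^{-1}R_k)]\ge m(p-k)\big(1-\sqrt{\kappa k/m}\big). \tag{10}$$

## 3. Orthogonally invariant estimators

The estimators in Theorems 2.2 and 2.3(ii) depend on the coordinate system. Following Takemura [17], we remove this dependence by setting
$$\bar\Sigma(S)=\int O^\top\hat\Sigma(OSO^\top)\,O\,dO,$$
where $dO$ is the Haar probability measure on the orthogonal group. This estimator is orthogonally invariant.

**Corollary 3.1.** *The conclusions of Theorems 2.2 and 2.3(ii) hold for the corresponding estimators $\bar\Sigma$.*

**Proof.** The matrix $OSO^\top$ follows the same model with parameter $O\Sigma O^\top$. The losses are invariant and the gains do not depend on $\Sigma$, so each integrand has the same gain as $\hat\Sigma$. The result follows from Jensen's inequality, since $L_Q$ is convex in $\hat\Sigma$, and so is $L_S$ on positive definite matrices. $\square$

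## 4. Examples

### 4.1. Heavy and light tails

For independent Student-$t$ rows with $d>2$ degrees of freedom, Theorem 2.1(iii) guarantees the full gain $\Gamma$ in every regression model. If $d>4$ and the mean is known, then $a_0^{-1}=(p+2)(d-2)/(d-4)+m-1$, and (6) applies to every $1\le k<r$.

For light tails, the Gaussian inequality (8) with $\theta=1$ is false. The next proposition shows that our constant is asymptotically exact.

**Proposition 4.1.** *Let $\tau_\alpha\equiv1$ and $F=HL^{1/2}$. For fixed $1\le k<p$,*
$$\lim_{m\to\infty}\Big\{\inf_\Sigma E\Big[\sum_{i\le k}F_i^\top\Sigma^{-1}F_i\Big]-km\Big\}=\frac p{p+2}\,k(p-k).$$

### 4.2. The Konno estimator

The main example of [7], due to Haff [8] and Konno [11] in the Gaussian case, is
$$\hat\Sigma_{KO}=a_0(S+t\nu\,SS^+),\qquad \nu=1/\operatorname{tr}(S^+),$$
where $S^+$ is the Moore–Penrose inverse. For independent observations, no value of $t$ is valid for all populations, even though $a_0$ is adapted to the population.

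**Proposition 4.2.** *For all $p,m\ge2$ and $t>0$, there is a centered elliptical population with bounded support for which $\hat\Sigma_{KO}$ has larger quadratic risk than $a_0S$ at $\Sigma=I_p$.*

Both propositions are proved in Appendix A.4.

## 5. Numerical study

Table 1 evaluates the middle term of (5) for four pairs $(p,m)$ considered in [7]. No simulation is involved: these lower bounds hold for every $\Sigma$ and every distribution satisfying (E).

**Table 1.** Gaussian James–Stein gain and guaranteed gain of $\hat\Sigma_{ST}$.

| $p$ | $m$ | $\Gamma$ | Guaranteed gain | Ratio |
|---|---|---|---|---|
| 10 | 25 | 0.277 | 0.183 | 66% |
| 25 | 10 | 0.277 | 0.172 | 62% |
| 40 | 100 | 1.121 | 1.010 | 90% |
| 100 | 40 | 1.121 | 1.007 | 90% |

## 6. Conclusions and perspectives

Stein's improvement of the sample covariance matrix requires neither normality nor a radius shared by all observations. For $m\ge p\wedge4$, independent uniform directions suffice, whatever the joint distribution of the radii. Under the quadratic loss, the fixed Haff–Konno correction is not robust in this sense, but knowledge of the kurtosis is enough when $r>2\kappa+1$.

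Several cases are not settled here. For an unknown mean and a population that is not a normal mixture, we have treated only invertible $S$, and not $\hat\Sigma_{ST}$ itself. Our results under $L_Q$ assume a known mean. Finally, for $m\in\{2,3\}$ and $p>m$, the improvement under (E) is proved only with modified constants.

## Appendix

We often use Chebyshev's association inequality: two monotone functions of a real random variable have nonnegative covariance if they vary in the same direction, and nonpositive covariance otherwise.

### A.1. An auxiliary function

Let $B$ have density $(p/2)b^{p/2-1}$ on $(0,1)$, and define
$$\psi(z)=E\Big[\frac{Bz}{1-z+Bz}\Big],\qquad 0\le z\le1 .$$
This function is increasing and convex. If $g$ is bounded, nondecreasing and $C^1$ on $(0,1]$, integrating the derivative of $b^{p/2}g(b)$ gives
$$g(1)=E\Big[g(B)+\frac2pBg'(B)\Big]. \tag{A.1}$$

**Lemma A.1.** *For $0<z<1$,*
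$$\frac2p\,z(1-z)\psi'(z)=z-\psi(z)\le\min\Big\{\frac1{2p},\ \frac{2z(1-z)}{p+2-4z}\Big\}.$$
*If $p=2$, then also $\psi(z)\ge z/2+z^2/6$.*

**Proof.** The function $g=bz/(1-z+bz)$ satisfies $b\,\partial_bg=z(1-z)\partial_zg$, so (A.1) gives the equality. Next,
$$z-g=\frac{1-b}{1/z+b/(1-z)}\le\frac{1-\sqrt b}{1+\sqrt b}\le-\frac14\log b ,$$
and $E[-\log B]=2/p$ gives the first bound.

For the second bound, write $z-\psi(z)=z(1-z)/\mu(z)$, where $\mu(z)$ is the harmonic mean of the random variable $(1-B)^{-1}-z$. A harmonic mean of positive affine functions is concave. Since $\mu(0)=(p+2)/2$ and $\mu(1^-)=(p-2)/2$, we obtain $\mu(z)\ge(p+2-4z)/2$.

Finally, $g\ge bz\{1+z(1-b)\}$, and $B$ is uniform when $p=2$. $\square$

### A.2. Matrix calculations

Let $A$ be positive semi-definite with simple positive eigenvalues. Call $x$ *generic* if it is orthogonal to no eigenvector of $A$ with positive eigenvalue and, when $A$ is singular, lies outside the range of $A$. The non-generic vectors form a finite union of proper subspaces.

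For generic $x$, no eigenvector of $A+xx^\top$ with positive eigenvalue is orthogonal to $x$, since it would be an eigenvector of $A$ with the same eigenvalue. The positive eigenvalues of $A+xx^\top$ are therefore simple. By induction, under (E), a sum of $j$ of the matrices $x_\alpha x_\alpha^\top$ almost surely has rank $j\wedge p$ and simple positive eigenvalues.

Now let $A$ have rank $(m-1)\wedge p$, let $x$ be generic and fix $1\le k<r$. Let $(l_i,h_i)$, $1\le i\le p$, be the ordered eigenpairs of $S=A+xx^\top$. Put $y_i=h_i^\top x$, and let $w_i=y_i^2/l_i$ for $i\le r$. For $i>r$ we have $l_i=y_i=0$, and we set $w_i=0$. Define
$$\Pi(x)=\sum_{i\le k}h_ih_i^\top,\qquad\lambda(x)=\sum_{i\le k}w_i,\qquad \xi_{ij}=\frac{l_j}{l_i-l_j},\qquad \Xi(x)=\sum_{i\le k<j}\xi_{ij}(w_i+w_j)\ge0 .$$
Since $\sum_iw_i=x^\top S^+x\le1$ and $w_i>0$ for $i\le r$, we have $0<\lambda<1$.

**Lemma A.2.** *At every generic $x$,*
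$$\operatorname{div}\{\Pi(x)x\}=k+(p-k)\lambda+\Xi, \tag{A.2}$$
$$\frac d{db}\lambda(\sqrt b\,x)\Big|_{b=1}=\lambda(1-\lambda)+2\sum_{i\le k<j}\xi_{ij}w_iw_j\ \le\ \lambda(1-\lambda)(1+2\Xi). \tag{A.3}$$

**Proof.** First-order perturbation theory gives
$$d\Pi=\sum_{i\le k<j}\frac{h_i^\top(dS)h_j}{l_i-l_j}(h_ih_j^\top+h_jh_i^\top),\qquad dS=x\,dx^\top+dx\,x^\top .$$
Hence the Jacobian matrix of $\Pi(x)x$ is
$$\Pi+\sum_{i\le k<j}\frac{(y_jh_i+y_ih_j)(y_jh_i+y_ih_j)^\top}{l_i-l_j}.$$
Taking the trace and using $(y_i^2+y_j^2)/(l_i-l_j)=w_i+\xi_{ij}(w_i+w_j)$ gives (A.2).

Along $A+bxx^\top$, at $b=1$ and for $i\le k$, the derivative of $l_i$ is $y_i^2$ and that of $(h_i^\top x)^2$ is $2y_i^2\sum_{j\ne i}y_j^2/(l_i-l_j)$. Thus the derivative of $b(h_i^\top x)^2/l_i$ is
$$w_i-w_i^2+2\sum_{j\neq i}\xi_{ij}w_iw_j .$$
Summing over $i\le k$, and using $\xi_{ij}+\xi_{ji}=-1$ for distinct $i,j\le k$, gives the equality in (A.3). For $i\le k<j$, we have $w_i\le\lambda$ and $w_j\le1-\lambda$. Hence $w_iw_j\le\lambda(1-\lambda)(w_i+w_j)$, which gives the inequality. $\square$

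**Triangular calculations.** If $C$ is lower triangular with positive diagonal, the Cholesky factor of $CSC^\top$ is $CT$. Choosing $CC^\top=\Sigma$ shows that the distribution of $T^\top\Sigma^{-1}T$ does not depend on $\Sigma$. We therefore take $\Sigma=I_p$ in all calculations with $T$.

Let $X$ have rows $x_\alpha^\top$, and split it as $(X_1,X_2)$ with $k$ and $p-k$ columns. The rows of $X_1$ and $X_2$ are respectively
$$g_\alpha=\sqrt{p\tau_\alpha\zeta_\alpha}\,\omega_\alpha\quad\text{and}\quad\sqrt{s_\alpha}\,\omega_\alpha',\qquad\text{where } s_\alpha=p\tau_\alpha(1-\zeta_\alpha). \tag{A.4}$$
Here $\zeta_\alpha\sim\mathrm{Beta}(k/2,(p-k)/2)$ and $\omega_\alpha,\omega'_\alpha$ are uniform unit vectors, all mutually independent and independent of $\tau$. If $P$ is the orthogonal projector onto the columns of $X_1$, then
$$\sum_{i\le k}T_iT_i^\top=X^\top PX,\qquad E[\operatorname{tr}(X^\top PX)]=km+\sum_\alpha E[s_\alpha P_{\alpha\alpha}]. \tag{A.5}$$

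### A.3. Proofs of the Stein–Haff type inequalities

**Proof of Lemma 2.1.** First let $F=HL^{1/2}$. Then $\sum_{i\le k}F_iF_i^\top=\Pi S$, so that
$$\sum_{i\le k}F_i^\top\Sigma^{-1}F_i=\sum_\alpha x_\alpha^\top\Sigma^{-1}\Pi x_\alpha .$$
Put $\lambda_\alpha=\sum_{i\le k}(h_i^\top x_\alpha)^2/l_i$, and note that $\sum_\alpha\lambda_\alpha=k$.

*Step 1: from the ellipsoid to its interior.* Fix $\alpha$, condition on $\tau$ and on $A=\sum_{\beta\ne\alpha}x_\beta x_\beta^\top$, and write $x=x_\alpha$. With $B$ independent of $x$, the vector $\sqrt B\,x$ is uniform in the solid ellipsoid $\{y:y^\top\Sigma^{-1}y\le p\tau_\alpha\}$. For a smooth vector field $V$, the divergence theorem in the coordinates $\Sigma^{-1/2}x$ gives
$$E[x^\top\Sigma^{-1}V(x)]=\tau_\alpha E[(\operatorname{div}V)(\sqrt B\,x)]. \tag{A.6}$$

The function $\varphi(x)=\frac12\sum_{i\le k}l_i$ is convex, being the maximum of $\frac12\operatorname{tr}\{\Pi'(A+xx^\top)\}$ over the orthogonal projectors $\Pi'$ of rank $k$. It is smooth on the open set of generic vectors, with gradient $\Pi(x)x$. Apply (A.6) to the gradients of mollifications of $\varphi$. These gradients converge boundedly on the generic part of the ellipsoid. Their divergences are nonnegative and converge at every generic point. Fatou's lemma and (A.2) yield
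$$E[x^\top\Sigma^{-1}\Pi(x)x]\ge\tau_\alpha E\big[\{k+(p-k)\lambda+\Xi\}(\sqrt B\,x)\big]. \tag{A.7}$$

*Step 2: back to the ellipsoid.* For generic $x$, the function $g(b)=\psi\{\lambda(\sqrt b\,x)\}$ is bounded and smooth on $(0,1]$, and it is nondecreasing by (A.3). With $\lambda$ and $\Xi$ evaluated at $\sqrt b\,x$, (A.3) and Lemma A.1 give
$$g+\frac2p\,bg'\le\psi(\lambda)+\{\lambda-\psi(\lambda)\}(1+2\Xi)\le\lambda+\frac\Xi p .$$
Multiply by $p-k$, apply (A.1) and compare with (A.7). After integrating out $A$, we obtain
$$E[x_\alpha^\top\Sigma^{-1}\Pi x_\alpha\mid\tau]\ \ge\ \tau_\alpha\big\{k+(p-k)E[\psi(\lambda_\alpha)\mid\tau]\big\}. \tag{A.8}$$
These expectations are now taken under the same distribution for every $\alpha$.

*Step 3: unequal radii.* Let $\bar\lambda_\alpha=E[\lambda_\alpha\mid\tau]$. We claim that
$$(\tau_\alpha-\tau_\beta)(\bar\lambda_\alpha-\bar\lambda_\beta)\ge0. \tag{A.9}$$
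For fixed directions, consider $\Phi=\sum_{i\le k}\log l_i$ as a function of $t=(\log\tau_1,\dots,\log\tau_m)$. It is the maximum of $\log\det(Z^\top SZ)$ over $p\times k$ semi-orthogonal matrices $Z$. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear forms in $t$. Hence $\Phi$ is convex. Moreover $\partial\Phi/\partial t_\alpha=\lambda_\alpha$.

Let $t'$ be $t$ with coordinates $\alpha$ and $\beta$ exchanged. Almost surely $\Phi$ is differentiable at both points, and
$$(t-t')^\top\{\nabla\Phi(t)-\nabla\Phi(t')\}\ge0 .$$
Since the directions are exchangeable, the expectation of the left-hand side is $2(t_\alpha-t_\beta)(\bar\lambda_\alpha-\bar\lambda_\beta)$. This proves (A.9).

We now use successively Jensen's inequality, Chebyshev's sum inequality with (A.9), and Jensen's inequality again:
$$\sum_\alpha\tau_\alpha E[\psi(\lambda_\alpha)\mid\tau]\ge\sum_\alpha\tau_\alpha\psi(\bar\lambda_\alpha)\ge\frac1m\sum_\alpha\tau_\alpha\sum_\beta\psi(\bar\lambda_\beta)\ge\psi(k/m)\sum_\alpha\tau_\alpha .$$
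Summing (A.8) over $\alpha$, we find that the left-hand side of (8) is at least
$$mk+m(p-k)\psi(k/m)=kN+k(r-k)-m(p-k)\{k/m-\psi(k/m)\}.$$
By Lemma A.1 and the identity $(p-k)(m-k)=(r-k)(N-k)$, the subtracted term is at most
$$\frac{2(N-k)}{m(p+2)-4k}\,k(r-k).$$
For $p=2$, it is also at most $1/2-1/(6m)$. This proves (8) with $\theta=1-\epsilon$.

*Step 4: normal mixtures.* Under (M), condition on $v$ and replace (A.6) by Stein's identity $E[x^\top\Sigma^{-1}V(x)]=v_\alpha E[\operatorname{div}V(x)]$. The mollification argument still applies because $\nabla\varphi$ grows linearly. Dropping $\Xi$ gives (A.8) with $v$ in place of $\tau$ and the identity function in place of $\psi$. Step 3, with the $z_\alpha$ in place of the directions, then gives $\theta=1$.

*Step 5: the triangular factor.* Let $X$ be as in (A.4), and apply the above to $X\Sigma_\sigma^{1/2}$, where $\Sigma_\sigma=\operatorname{diag}(I_k,\sigma I_{p-k})$. The sum in (8) equals $\operatorname{tr}(X^\top P_\sigma X)$, where $P_\sigma$ projects onto the $k$ leading eigenvectors of $X\Sigma_\sigma X^\top$. As $\sigma\to0$, we have $P_\sigma\to P$. Dominated convergence and (A.5) give (8) for $F=T$. $\square$

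**Proof of Lemma 2.2.** We may assume that the mean is zero and that $\Sigma=I_p$. Use (A.4) for the $n$ observations, and let $P$ project onto the centered columns of $X_1$. Then (A.5) still holds. As $\operatorname{tr}P=k$, it suffices to prove that
$$E[s_\alpha P_{\alpha\alpha}]\ge\tfrac13(p-k)E[P_{\alpha\alpha}]. \tag{A.10}$$

Condition on the other observations. Let $\bar g$ and $V$ be the mean and the centered sum of squares and products of the $g_\beta$, $\beta\ne\alpha$. The matrix $V$ is invertible almost surely, since $m-1\ge k$. The Sherman–Morrison formula gives
$$P_{\alpha\alpha}=\frac mn\,\frac\chi{1+\chi},\qquad \chi=\frac mn(g_\alpha-\bar g)^\top V^{-1}(g_\alpha-\bar g).$$

Given $\tau_\alpha$, weighting by $s_\alpha$ turns the distribution of $\zeta_\alpha$ into $\mathrm{Beta}(k/2,(p-k)/2+1)$. Thus
$$E[s_\alpha f(g_\alpha)\mid\tau_\alpha]=(p-k)\tau_\alpha E^*[f(g_\alpha)],$$
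where, under $E^*$, the vector $g_\alpha$ consists of $k$ coordinates of a uniform point on the sphere of radius $\sqrt{p\tau_\alpha}$ in $\mathbb R^{p+2}$.

Under $E^*$, linear forms in $g_\alpha$ are symmetric with kurtosis at most 3. Hence every affine form $\ell$ satisfies $E^*[\ell^4]\le3E^*[\ell^2]^2$, and Minkowski's inequality gives $E^*[\chi^2]\le3E^*[\chi]^2$. Also, the covariance matrix of $g_\alpha$ under $E^*$ is $p/(p+2)$ times the original one. Therefore $E^*[\chi]\ge\bar\chi/3$, where $\bar\chi=E[\chi\mid\tau_\alpha]$ is increasing in $\tau_\alpha$. By the Cauchy–Schwarz inequality,
$$E^*\Big[\frac\chi{1+\chi}\Big]\ge\frac{E^*[\chi]^2}{E^*[\chi+\chi^2]}\ge\frac{E^*[\chi]}{1+3E^*[\chi]}\ge\frac13\,\frac{\bar\chi}{1+\bar\chi}.$$
Finally, the inequalities of Chebyshev and Jensen give
$$E\Big[\frac{\tau_\alpha\bar\chi}{1+\bar\chi}\Big]\ge E\Big[\frac{\bar\chi}{1+\bar\chi}\Big]\ge E\Big[\frac\chi{1+\chi}\Big],$$
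which proves (A.10). $\square$

**Proof of Lemma 2.3.** Take $\Sigma=I_p$ and put $Q=I_m-P$. Then $R_k=X^\top QX$ and $QX_1=0$. With $W=X_2X_2^\top$, it follows that $\operatorname{tr}R_k=\operatorname{tr}(QW)$ and $\operatorname{tr}(SR_k)=\operatorname{tr}(QW^2)$. When we average over the $\omega'_\alpha$, the off-diagonal entries of $W$ and $W^2$ vanish by sign symmetry. Hence
$$E[\operatorname{tr}R_k]=\sum_\alpha E[s_\alpha Q_{\alpha\alpha}],\qquad E[\operatorname{tr}(SR_k)]=\sum_\alpha E\Big[s_\alpha Q_{\alpha\alpha}\Big(s_\alpha+\sum_{\beta\ne\alpha}\frac{s_\beta}{p-k}\Big)\Big]. \tag{A.11}$$

For a set $J$ of $k$ rows, let $\pi_J=\det(X_{1,J})^2/\det(X_1^\top X_1)$. By the Cauchy–Binet formula and the matrix determinant lemma,
$$Q_{\alpha\alpha}=\sum_{J\not\ni\alpha}\pi_J=\Big\{1+g_\alpha^\top\Big(\sum_{\beta\ne\alpha}g_\beta g_\beta^\top\Big)^{-1}g_\alpha\Big\}^{-1}. \tag{A.12}$$

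Fix $J\not\ni\alpha$ and regard $s_\alpha\pi_J$ as a function of a single variable $\tau_\beta$. If $\beta\in J\cup\{\alpha\}$, it is $\tau_\beta$ times a nonincreasing function. Otherwise it is nonincreasing. Let $E_\beta$ denote integration over $\tau_\beta$ alone. Chebyshev's inequality, applied to the size-biased distribution in the first case, gives
$$E_\beta[\tau_\beta s_\alpha\pi_J]\le\begin{cases}\kappa\,E_\beta[s_\alpha\pi_J],&\beta\in J\cup\{\alpha\},\\ E_\beta[s_\alpha\pi_J],&\text{otherwise.}\end{cases} \tag{A.13}$$

For $\beta\neq\alpha$, summing over $J$ yields
$$E[s_\beta s_\alpha Q_{\alpha\alpha}]\le p\,E\Big[(1-\zeta_\beta)s_\alpha\Big\{Q_{\alpha\alpha}+(\kappa-1)\sum_{J\ni\beta,\,J\not\ni\alpha}\pi_J\Big\}\Big].$$
Both $Q_{\alpha\alpha}$, by (A.12), and each $\pi_J$ with $J\ni\beta$ are nondecreasing in $\zeta_\beta$, and $\kappa\ge1$. The upper bound thus remains valid when $p(1-\zeta_\beta)$ is replaced by its mean $p-k$. Since each $J$ has $k$ elements,
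$$\frac1{p-k}\sum_{\beta\ne\alpha}E[s_\beta s_\alpha Q_{\alpha\alpha}]\le\{m-1+k(\kappa-1)\}E[s_\alpha Q_{\alpha\alpha}]. \tag{A.14}$$

For $\beta=\alpha$, (A.13) gives the first inequality in
$$E[s_\alpha^2Q_{\alpha\alpha}]\le\kappa p\,E[(1-\zeta_\alpha)s_\alpha Q_{\alpha\alpha}]\le\kappa(p-k+2)E[s_\alpha Q_{\alpha\alpha}]. \tag{A.15}$$
The second inequality is trivial for $k\le2$. For $k\ge3$, (A.12) shows that $\zeta_\alpha Q_{\alpha\alpha}$ is nondecreasing in $\zeta_\alpha$. It then follows from Chebyshev's inequality under the distribution $\mathrm{Beta}(k/2-1,(p-k)/2+1)$, for which $1-\zeta_\alpha$ has mean $(p-k+2)/p$.

The constants in (A.14) and (A.15) add up to $a_0^{-1}-k+2\kappa$. With (A.11), this proves (9) for $\delta=2\kappa$.

For a normal mixture, $s_\alpha$ is $v_\alpha$ times a $\chi^2_{p-k}$ variable independent of $(X_1,v)$. Inequality (A.13) holds with $v$ in place of $\tau$ and with $\kappa'=E[v_1^2]=p\kappa/(p+2)$ in place of $\kappa$. Integrating out the chi-square variables gives (A.14) and the outer inequality of (A.15), with $\kappa'$. The constants now add up to $(p+2)\kappa'+m-1-k=a_0^{-1}-k$.

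As for (10), $P_{\alpha\alpha}$ is nondecreasing in $\zeta_\alpha$, lies in $[0,1]$ and has mean $k/m$. Therefore
$$E[s_\alpha P_{\alpha\alpha}]\le(p-k)E[\tau_\alpha P_{\alpha\alpha}]\le(p-k)\sqrt{\kappa k/m},$$
and the result follows from (A.11). $\square$

### A.4. Risk calculations

**Proof of Theorems 2.1 and 2.2.** Let $D=\operatorname{diag}(d_i)$ with $0<d_1\le\dots\le d_r$. Since $\det_+(\Sigma^{-1}FDF^\top)=\det D\,\det(F^\top\Sigma^{-1}F)$, we have
$$\Delta_S(FDF^\top)=\sum_i\big\{1+\log(Nd_i)-d_iE[F_i^\top\Sigma^{-1}F_i]\big\}.$$
The right-hand side of (8) is $\sum_{i\le k}c_i(\theta)$, and (8) is an equality for $k=r$. Summation by parts then gives
$$\Delta_S(FDF^\top)\ge\sum_i\{1+\log(Nd_i)-d_ic_i(\theta)\}. \tag{A.16}$$

Put $j_i=r+1-2i$ and $e_i=j_i^2/N^2$. The $j_i$ are symmetric about zero, so the choice $d_i=1/c_i(\theta)$ yields
$$\Delta_S\ge\sum_i\log\frac N{c_i(\theta)}=-\frac12\sum_i\log(1-\theta^2e_i)\ge\frac{\theta^2r(r^2-1)}{6N^2}.$$
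With Lemmas 2.1 and 2.2, this proves Theorem 2.1(ii), Theorem 2.1(iii) and Theorem 2.2. It also shows that $\Gamma\ge r^3/(8N^2)$.

Taking $d_i=1/c_i$ and $\theta=1-\epsilon$ in (A.16) gives the first inequality in (5). The second follows from $\epsilon\le2/r$ and
$$\sum_i\Big(\frac N{c_i}-1\Big)=\sum_i\frac{e_i}{1-e_i}\le\frac{r^2}{N^2}\sum_i\frac{j_i^2}{r^2-j_i^2}=\frac{r^3}{N^2}\sum_{i=2}^r\frac1{2i-1}\le\frac{r^3\log(2r)}{2N^2}.$$

It remains to prove that the middle term of (5) is positive for $m\ge p\wedge4$. This term equals
$$\frac12\sum_i\Big\{-\log(1-e_i)-\frac{2\epsilon e_i}{1-e_i}\Big\}. \tag{A.17}$$
Since $-\log(1-e)\ge2e/(2-e)$ and $e_i\le(r-1)^2/N^2$, a sufficient condition is
$$\epsilon\{2N^2-(r-1)^2\}<N^2-(r-1)^2 . \tag{A.18}$$
For $p\ge3$ and $m\ge p\wedge 4$, we have $m(p+2)\ge4N$, so the maximum in (4) is attained at $k=1$. There are three cases.

*Case $r\ge4$.* Here $\epsilon\le2(N-1)/(rN+2r-4)$, and (A.18) follows from
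$$N\{(r-4)N+2r\}-(r-1)^2\Big\{r-2+\frac{2r-2}N\Big\}>0 .$$
The left-hand side increases with $N$ and equals $(r^2-4r+2)/r>0$ at $N=r$.

*Case $p=3\le m$.* Here $\epsilon=2(m-1)/(5m-4)$, and (A.18) reads $m^3-12m+8>0$, which holds for $m\ge4$. For $m=3$, (A.17) equals $\log(9/5)-32/55>0$.

*Case $p=2\le m$.* Condition (A.18) reads $2m^2-3m-1>0$, which is true. $\square$

**Proof of Theorem 2.3.** We begin with (ii). Take $\Sigma=I_p$ and let $\rho=E[\operatorname{tr}R_k]>0$. Since $0\preceq R_k\preceq S$, we have $\operatorname{tr}R_k^2\le\operatorname{tr}(SR_k)$. By (9), the risk of $\hat\Sigma_{k,\eta}$ minus that of $a_0S$ is at most
$$a_0^2(2\eta+\eta^2)(a_0^{-1}-k+\delta)\rho-2a_0\eta\rho=-a_0^2(k-\delta)\,\eta\,(2-\eta/\eta_k)\,\rho .$$
This is negative for $0<\eta<2\eta_k$. For $\eta=\eta_k$, the inequality $\eta_k\ge a_0(k-\delta)$ and (10) give (7).

For (i), let $x_{11}$ and $x_{21}$ be the first coordinates of $x_1$ and $x_2$. Let $\gamma_K$ be $x_{11}/x_{21}+x_{21}/x_{11}$ truncated to $[-K,K]$, and set
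$$G_K=\gamma_K(x_1x_2^\top+x_2x_1^\top).$$
This matrix is equivariant under lower triangular transformations, so we may again take $\Sigma=I_p$. Integrating first over $x_3,\dots,x_m$, and then over the signs of the other coordinates of $x_1$, gives
$$E[\operatorname{tr}\{(a_0S-I_p)G_K\}]=2a_0E[\gamma_Kx_{11}x_{21}(p\tau_1+p\tau_2-p\kappa-1)].$$
As $K\to\infty$, the product $\gamma_Kx_{11}x_{21}$ increases to $x_{11}^2+x_{21}^2$. By dominated convergence, the right-hand side tends to
$$2a_0E[(\tau_1+\tau_2)(p\tau_1+p\tau_2-p\kappa-1)]=4a_0(p-1)>0 .$$
Fix $K$ for which it is positive. Since $E[\operatorname{tr}G_K^2]<\infty$, the estimator $a_0(S-\eta G_K)$ has a smaller constant risk than $a_0S$ for small $\eta>0$. $\square$

**Proof of Proposition 4.1.** The lower bound follows from Lemma 2.1 and $\epsilon\le2/(p+2)$. By Step 5 of its proof and (A.5), the quantity in braces is at most $E[\sum_\alpha s_\alpha P_{\alpha\alpha}]$. Now
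$$\sum_\alpha s_\alpha P_{\alpha\alpha}=\operatorname{tr}\Big\{\Big(\sum_\alpha g_\alpha g_\alpha^\top\Big)^{-1}\sum_\alpha s_\alpha g_\alpha g_\alpha^\top\Big\}$$
is bounded by $pk$. By the law of large numbers, it converges almost surely to $p^2E[\zeta_1(1-\zeta_1)]=pk(p-k)/(p+2)$. $\square$

**Proof of Proposition 4.2.** Let the radius equal 1 with probability $b$ and $\sigma\in(0,1)$ otherwise. Multiplying the observations by a constant makes $\Sigma=I_p$, and this constant can be absorbed in $a_0$. We may therefore keep these radii and replace $a_0$ by $a=E[\operatorname{tr}S]/E[\operatorname{tr}S^2]$. The excess loss of $\hat\Sigma_{KO}$ is then
$$2at\nu(a\operatorname{tr}S-r)+ra^2t^2\nu^2,\qquad 0<\nu\le l_r\le m .$$

Let $j$ be the number of unit radii, and let $\sigma\to0$. Then $a\to\{1+(m-1)b/p\}^{-1}$ and $\operatorname{tr}S\to j$. If $j<r$, then $\nu\to0$. If $j\ge r$, then $\nu$ tends to the positive value $\nu_j$ computed from the $j$ unit vectors. By dominated convergence, the excess risk has a limit, and as $b\to0$ this limit is
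$$b^r\Big\{\binom mr r\,t^2E[\nu_r^2]+o(1)\Big\}.$$
It suffices to choose $b$ small, and then $\sigma$ small. $\square$
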